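# No bad local minima with all layers trained: The exact sample threshold for multilayer neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leaky ReLU networks with quadratic loss and dropout-like noise, in the model of Soudry and Carmon. They proved that, with one hidden layer and at least as many first-layer weights as samples, every differentiable local minimum has zero training error. For deeper networks their guarantee requires all but two weight layers to be frozen at generic values. We remove this requirement and find the exact threshold for every feedforward architecture with a single output. Let $\alpha$ be the largest number of weights no two of which lie on a common path. With at most $\alpha$ samples in general position, every differentiable local minimum has zero error, for almost every noise realization. With more than $\alpha$ samples, non-global differentiable local minima occur on an open set of inputs and noise realizations. In a standard layered network, $\alpha$ is the size of the largest weight matrix. With dense skip connections, it is at least half the number of weights. We then extend the guarantee to multiple outputs and to other convex losses.

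## 1 Introduction

Multilayer Neural Networks (MNNs) are trained by local search on a non-convex loss, and they often reach zero training error. Practical networks tend to have more weights than samples, although each layer has far fewer neurons than samples. One would like to know whether this amount of over-parametrization already excludes bad local minima.

Soudry and Carmon [1] gave an answer for leaky ReLU networks with a single output, in which each hidden activation is multiplied by dropout-like noise. Write $N$ for the number of samples and $d_0,\dots,d_L$ for the layer widths. Their main theorem treats $L=2$: if $N\le d_0d_1$, then for almost every input and noise realization, every differentiable local minimum (DLM) has zero error.

For $L\ge3$ they assume $N\le d_{L-2}d_{L-1}$, fix the first $L-2$ weight matrices outside a null set, and optimize the remaining two. This does not cover the DLMs of the full loss, whose lower weights may lie in the excluded set. They also ask whether a guarantee can make use of all the weights, and whether it extends to multiple outputs and other losses.

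We address these questions in the same noise model, with every weight trained.

* **A guarantee at any depth.** With a single output, every DLM has zero error if
$$N\le \max_{l}\, d_{l-1}d_l .$$
The largest weight matrix may be anywhere in the network, and the other layers may be arbitrarily narrow (Corollary 7).
* **The exact threshold for every architecture.** On any directed acyclic graph, the same holds for $N\le\alpha$, with $\alpha$ as in the abstract (Theorem 5). For the usual leaky slopes $0<s<1$, it fails for every $N>\alpha$ (Theorem 6). So in a layered network no guarantee of this kind can be based on the total number of weights. With dense skip connections one can, up to a factor of two (Corollary 8).
* **Multiple outputs and other losses.** With $k$ outputs, it suffices that $kN\le d_{l-1}d_l$ for some hidden layer $l$, and that all layers from $l$ onward have width at least $k$ (Theorem 9). The guarantees extend to a broad class of convex losses (Corollary 10).

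Only the noise is smoothed. The targets are arbitrary, and the inputs need only be in general position. If the weights being counted do not touch the inputs, the dataset is unrestricted.

## 2 Related work

Many landscape guarantees for deep networks require about one neuron per sample. Nguyen and Hein [2] assume a layer of that width, analytic activations and a non-degeneracy condition. Li, Ding and Sun [3] exclude bad basins when the last hidden layer is that wide. Nguyen, Mukkamala and Hein [4] exclude bad valleys when $N$ hidden neurons are connected to the output. Without noise, width does not remove all bad local minima: piecewise linear networks have them on essentially any data that a linear model cannot fit [5, 6].

With about one weight per sample, the available results cover most of the weight space, or a part of it. Soudry and Hoffer [7] bound the volume of the regions containing sub-optimal DLMs, for one hidden layer and Gaussian inputs. Karhadkar, Murray, Tseran and Montúfar [8] show that most activation patterns of a one-hidden-layer ReLU network have no bad DLM if $d_0d_1\ge N$ and $d_1$ is at least logarithmic. Their theorem for deep networks needs $d_{L-1}\ge N$. Bombari, Amani and Mondelli [9] treat deep networks with roughly $\sqrt N$ neurons through the tangent kernel at random initialization. Kawaguchi, Huang and Kaelbling [10] give a formula for the loss at any DLM of a deep network. Apart from special cases, they leave open an a priori guarantee without strong over-parametrization.

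These works use no noise, so our theorems do not contain theirs. The closest result is [1]. We know of no earlier zero-error guarantee for all DLMs of a fully trained deep network at this size, and of no earlier matching lower bound.

Several of our tools are borrowed. The noise model and the gradient matrix come from [1]. Moving a local minimum along a level set to obtain new stationarity conditions is a technique of [10, 11, 12]. Generic regularity of perturbed semialgebraic problems is developed by Drusvyatskiy, Ioffe and Lewis [13], and differentiating an optimal value in a parameter is the classical envelope argument [14]. The lower bound uses Dilworth's theorem [15] and the logarithmic coordinates of geometric programming [16].

## 3 Preliminaries

**Model.** An architecture is a finite directed acyclic graph with no parallel edges or isolated nodes. Its sources are the inputs and its sinks are the outputs. The other nodes are hidden neurons, and we assume there is at least one. A *path* runs from an input to an output. Each edge $j\to i$ has a weight $W_{ij}$, and $\mathbf w\in\mathbb R^\omega$ lists all the weights.

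The data are inputs $\mathbf X=[\mathbf x^{(1)},\dots,\mathbf x^{(N)}]$ and targets $\mathbf Y=[\mathbf y^{(1)},\dots,\mathbf y^{(N)}]$. We put $v_j^{(n)}=x_j^{(n)}$ at an input $j$. At any other node $i$,
$$u_i^{(n)}=\sum_{j:\,j\to i}W_{ij}v_j^{(n)},\qquad v_i^{(n)}=a_i^{(n)}u_i^{(n)}. \tag{3.1}$$
The values at the outputs form the vector $\mathbf f^{(n)}$.

A *layered* MNN has widths $d_0,\dots,d_L$, with $L\ge2$, and its edges are all those between consecutive layers. In that case $\mathbf W_l\in\mathbb R^{d_l\times d_{l-1}}$ is the $l$-th weight matrix, and $\mathbf u_l^{(n)},\mathbf v_l^{(n)},\mathbf a_l^{(n)}$ collect the quantities of layer $l$.

**Activations.** Fix $s\ne0$. Let $\sigma(u)=u$ for $u\ge0$ and $\sigma(u)=su$ for $u<0$. At a hidden neuron,
$$v_i^{(n)}=\epsilon_i^{(n)}\sigma\big(u_i^{(n)}\big),$$
so the slope $a_i^{(n)}$ is $\epsilon_i^{(n)}$ or $s\epsilon_i^{(n)}$. At an output, $a_i^{(n)}=1$. The noise realization $\mathcal E=(\epsilon_i^{(n)})$ stays fixed during training, as in [1].

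**Measure-theoretic terminology.** "Almost every" refers to Lebesgue measure. A statement valid for almost every $\mathcal E$ holds with probability one if, for example, the entries of $\mathcal E$ are independent Gaussians with mean one and any positive variance.

We say that $\mathbf X$ is in *general position* if, for every node $i$ and every set of samples, the submatrix of $\mathbf X$ given by these samples and the inputs with an edge into $i$ has full rank. For a layered MNN this says that any $\min(d_0,N)$ input vectors are linearly independent. The condition holds for almost every $\mathbf X$. This remains true when one input is fixed to the constant $1$, so our guarantee for general architectures allows biases.

**Loss function.** Let $\mathbf e^{(n)}=\mathbf f^{(n)}-\mathbf y^{(n)}$ and
$$\mathcal L(\mathcal E,\mathbf w)=N\cdot\mathrm{MSE}=\tfrac12\sum_{n=1}^N\|\mathbf e^{(n)}\|^2,\qquad S=\{n:\mathbf e^{(n)}\ne0\}.$$
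Thus $S$ is the set of samples that are not fitted.

A *DLM* is a local minimum of $\mathcal L(\mathcal E,\cdot)$, with respect to all the weights, at which $u_i^{(n)}\neq0$ for every hidden neuron and every sample. This makes the slopes locally constant in $\mathbf w$, which is the property of DLMs used in [1]. Section 6 shows that differentiability of the loss alone would not be enough.

Near a DLM, $\mathcal L$ is a polynomial in $(\mathcal E,\mathbf w)$. Define the back-propagated errors by $\beta_i^{(n)}=e_i^{(n)}$ at an output $i$, and at a hidden neuron $j$ by
$$\beta_j^{(n)}=\sum_{i:\,j\to i}W_{ij}a_i^{(n)}\beta_i^{(n)}. \tag{3.2}$$
The chain rule gives
$$\frac{\partial\mathcal L}{\partial W_{ij}}=\sum_n a_i^{(n)}\beta_i^{(n)}v_j^{(n)},\qquad \frac{\partial\mathcal L}{\partial\epsilon_i^{(n)}}=\beta_i^{(n)}\sigma\big(u_i^{(n)}\big). \tag{3.3}$$

## 4 Single Output

In this section the architecture is arbitrary and has one output $o$. An *antichain* is a set of edges no two of which lie on a common path. Let $\alpha$ be the largest size of an antichain.

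Fix a DLM and an antichain $C$. Let $\mathbf G_C$ be the matrix with a row for each edge $j\to i$ in $C$, a column for each $n\in S$, and entries $a_i^{(n)}\beta_i^{(n)}v_j^{(n)}$. Samples outside $S$ contribute nothing to (3.3), so stationarity gives
$$\mathbf G_C\mathbf 1=0 .$$
If $S$ is nonempty, the rank of $\mathbf G_C$ is therefore less than $|S|$. We record the consequence.

**Lemma 1.** *At a DLM with $S\ne\emptyset$, if the rows of $\mathbf G_C$ are linearly independent, then $|S|>|C|$.*

The proof in [1] shows that the *columns* of a gradient matrix are independent at all weights, which is false for deep networks. We show instead that the *rows* are independent at any DLM with positive error. To do so we examine how the value of a local minimum depends on the noise.

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. The loss $\mathcal L$ is continuous and semialgebraic. We use the following standard properties [17].

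**Fact 2.**

1. *If $F(\mathcal E,\mathbf w)$ is continuous and semialgebraic and $B$ is a closed ball, then $\min_{\mathbf w\in B}F(\mathcal E,\mathbf w)$ is semialgebraic in $\mathcal E$.*
2. *A semialgebraic function on $\mathbb R^q$ is $C^1$ on an open semialgebraic set of full measure, and its partial derivatives there are semialgebraic.*
3. *The boundary of a semialgebraic set has measure zero.*

At a given DLM, call a noise entry $\epsilon_i^{(n)}$ *free* if $\partial\mathcal L/\partial\epsilon_i^{(n)}=0$, or equivalently $\beta_i^{(n)}=0$. A *silent move* is a change of the weights and of the free noise entries that leaves all the outputs $\mathbf f^{(1)},\dots,\mathbf f^{(N)}$ unchanged. The noise is not trained, but the next lemma (Appendix A) lets us move its free entries as if they were weights.

**Lemma 3.** *Fix any architecture, with any number of outputs, and any $\mathbf X,\mathbf Y$. Almost every $\mathcal E$ has nonzero entries and the following property. At every DLM, every sufficiently small silent move*

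*(a) keeps $\nabla_{\mathbf w}\mathcal L=0$, and*

*(b) leaves $\beta_i^{(n)}u_i^{(n)}$ unchanged, for every non-input node $i$ and every sample $n$.*

A dependence among the rows of $\mathbf G_C$ produces a silent move, because the outputs are locally affine in the weights of an antichain. In Appendix B we show that such a dependence is incompatible with Lemma 3.

**Lemma 4.** *Let $\mathcal E$ be as in Lemma 3, and let $C$ be an antichain of a single-output architecture. Assume that $\mathbf X$ is in general position, or that no edge of $C$ leaves an input. Then at every DLM with $S\ne\emptyset$, the rows of $\mathbf G_C$ are linearly independent.*

Lemmas 1 and 4 together give our main result.

**Theorem 5.** *Fix a single-output architecture, inputs $\mathbf X$ in general position, and any targets. For almost every $\mathcal E$, every DLM either fits all the samples or fails to fit more than $\alpha$ of them. In particular, if $N\le\alpha$, every DLM is a global minimum with $\mathrm{MSE}=0$.*

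*For arbitrary $\mathbf X$, the same holds with $\alpha$ replaced by the largest size of an antichain in which no edge leaves an input.*

The threshold cannot be raised by even one sample, in any architecture.

**Theorem 6.** *Let $0<s<1$. Fix a single-output architecture, $N>\alpha$ and $\tau\in(0,1)$. There are targets and a nonempty open set of pairs $(\mathbf X,\mathcal E)$, each of which admits a DLM $\mathbf w$ and weights $\tilde{\mathbf w}$ with*
$$\mathrm{MSE}(\tilde{\mathbf w})<\tau\,\mathrm{MSE}(\mathbf w).$$
*In particular, $\mathbf w$ has positive error and is not a global minimum.*

The construction is in Appendix C. It covers all the edges by $\alpha$ paths and assigns one sample to each path, which holds the product of its weights near a prescribed value. One further sample sees the sum of these products over all paths. That sum is convex in the logarithms of the weights, and this creates a local minimum.

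We now compute $\alpha$ for a layered MNN. Each weight layer is an antichain. Conversely, a uniformly random path uses a given edge of layer $l$ with probability $1/(d_{l-1}d_l)$. For the edges of an antichain these events are disjoint, so there are at most $\max_l d_{l-1}d_l$ such edges. Hence $\alpha=\max_l d_{l-1}d_l$.

**Corollary 7.** *Consider a layered MNN with one output. If $N\le\max_l d_{l-1}d_l$, then for all inputs in general position, all targets and almost every $\mathcal E$, every DLM is a global minimum with $\mathrm{MSE}=0$. For $0<s<1$, this statement is false for every larger $N$.*

For $L=2$ we recover the condition $N\le d_0d_1$ of [1]. For constant width $d$ the threshold is $d^2$ at every depth, although the network has $(L-1)d^2+d$ weights.

Skip connections change this. Call an MNN *densely connected* if layers $0,\dots,L-1$ have width $d$, layer $L$ is a single output, and each node receives an edge from every node of every earlier layer. Then $\omega=\binom L2d^2+Ld$. For $m=\lceil L/2\rceil$, the edges from layers below $m$ to layers $m$ and above form an antichain. Its size is $\lfloor L^2/4\rfloor d^2+md\ge\omega/2$.

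**Corollary 8.** *Consider a densely connected MNN with $\omega\ge2N$ weights, of any depth and width. For all inputs in general position, all targets and almost every $\mathcal E$, every DLM has $\mathrm{MSE}=0$.*

## 5 Multiple Outputs

We turn to layered MNNs with $d_L=k$ outputs. Lemma 3 still applies, but there is a new difficulty. With one output, a neuron with $\beta_i^{(n)}=0$ has no effect on the output of a sample $n\in S$. With several outputs, it may move the output in a direction orthogonal to $\mathbf e^{(n)}$.

Suppose that $r$ neurons of layer $l$ have $\beta_i^{(n)}=0$ for all $n$. Under the assumptions of the next theorem, Appendix D shows that a DLM with positive error has $r<k$ and
$$(d_l-r)\,d_{l-1}<(k-r)\,|S|. \tag{5.1}$$
If $d_l\ge k$, then $(d_l-r)/(k-r)\ge d_l/k$, and we obtain the following.

**Theorem 9.** *Consider a layered MNN with $k$ outputs, and a layer $1\le l\le L-1$ such that $d_m\ge k$ for all $m\ge l$. Fix any $\mathbf X,\mathbf Y$, with $\mathbf X$ in general position if $l=1$. For almost every $\mathcal E$, every DLM satisfies either $S=\emptyset$ or $k|S|>d_{l-1}d_l$. In particular, if*
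$$kN\le d_{l-1}d_l,$$
*every DLM is a global minimum with $\mathrm{MSE}=0$.*

So it suffices that one layer has a weight for each scalar target. We do not prove that this threshold is exact for $k>1$.

The proofs of Theorems 5 and 9 use little about the quadratic loss. Let $\mathcal L=\sum_n\ell_n(\mathbf f^{(n)})$ with each $\ell_n$ of class $C^1$, and redefine $\mathbf e^{(n)}=\nabla\ell_n(\mathbf f^{(n)})$. Equations (3.2) and (3.3) are unchanged, and silent moves still preserve $\mathbf e^{(n)}$.

The only other property needed is Fact 2. It holds with "semialgebraic" replaced by "definable" in any o-minimal expansion of the real field [17], and the real field with the exponential function is o-minimal [18]. Under the sample bounds above, the same proofs therefore give $\nabla\ell_n(\mathbf f^{(n)})=0$ for all $n$.

**Corollary 10.** *Let each $\ell_n$ be convex, $C^1$ and definable in the real exponential field. Under the assumptions of Theorem 5 with $N\le\alpha$, or of Theorem 9 with $kN\le d_{l-1}d_l$, for almost every $\mathcal E$, every DLM attains the minimum of every $\ell_n$.*

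This includes the Huber and squared hinge losses. It also includes the logistic and cross-entropy losses with hard labels. These have no minimizer, so for them the conclusion is that no DLM exists.

## 6 Examples

Two examples show why the definition of a DLM and the assumption on the inputs are needed.

**Vanishing neuron inputs.** Take a layered MNN with widths $1,1,d,1$, where $d\ge2$. Let $0<s<1$, $N=2\le\alpha$ and $y^{(1)}=y^{(2)}=-1$. Let both inputs and all second-layer noise entries be positive, and let the first-layer noise satisfy $\epsilon_1^{(1)}>0>\epsilon_1^{(2)}$. For neuron $i$ of the second layer put
$$p_i=\epsilon_{i,2}^{(1)}\epsilon_1^{(1)}x^{(1)},\qquad q_i=\epsilon_{i,2}^{(2)}|\epsilon_1^{(2)}|x^{(2)},\qquad t_i=W_{i,2}\,\sigma(W_1).$$
Then
$$f^{(1)}+f^{(2)}=\sum_iW_{i,3}\big[p_i\sigma(t_i)+q_i\sigma(-t_i)\big].$$
On the open set where $s<p_i/q_i<1/s$ for all $i$, each bracket is positive unless $t_i=0$. For positive output weights we get $\mathcal L\ge1+f^{(1)}+f^{(2)}\ge1$.

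Hence $W_1=0$, $\mathbf W_2=0$, $\mathbf W_3=\mathbf 1^\top$ is a local minimum with $\mathcal L=1$. It is not global, since nonzero $t_i$ and small negative output weights give $\mathcal L<1$. The loss is even differentiable at this point, because the outputs vanish to second order. So the condition $u_i^{(n)}\ne0$ cannot be dropped, however large $d$ is.

**Degenerate inputs.** Let $L=2$ with one output, and let all the inputs equal one nonzero vector. The attainable output vectors form the row space of the $d_1\times N$ matrix $\mathcal E$, and the minimum of the loss is attained at a DLM. If $N>d_1$ and the target vector is nonzero, this minimum is positive for almost every $\mathcal E$. Some condition on $\mathbf X$ is thus needed before first-layer weights can be counted.

## 7 Discussion

For single-output leaky ReLU networks with generic multiplicative noise, one combinatorial quantity decides whether bad DLMs can be ruled out. By Dilworth's theorem, this quantity $\alpha$ is also the least number of paths that cover all the weights. Adding layers of the same width does not increase it, while adding skip connections can make it proportional to the number of weights.

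The results have limits. The noise can be arbitrarily small, but some noise is necessary [5, 6], and the error in question is that of the noisy network. The exceptional null set may depend on the inputs and targets, which is harmless when the noise is drawn independently of the data. We do not show that a training algorithm converges to a DLM.

Theorem 6 gives bad minima with positive probability under Gaussian smoothing, but that probability may be small. Whether layered MNNs have no bad DLM with high probability for some $N$ well above $\alpha$ remains open. The exact threshold for multiple outputs is also open.

# Appendix

In Appendices A, B and D, every move away from a DLM is small enough to preserve the signs of all hidden $u_i^{(n)}$, and $t$ denotes a sufficiently small nonzero number. We fix a topological order of the nodes.

## A Silent moves — proof of Lemma 3

*Proof.* For each closed ball $B\subset\mathbb R^\omega$ with rational center and radius, let
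$$\psi_B(\mathcal E)=\min_{\mathbf w\in B}\mathcal L(\mathcal E,\mathbf w).$$
By Fact 2, $\psi_B$ is $C^1$ on an open semialgebraic set $O_B$ of full measure. Discard the complement of $O_B$. For each partial derivative of $\psi_B$, discard also the boundary of the set of points of $O_B$ where it vanishes. Do this for all the countably many balls, and discard the realizations with a zero entry. The discarded set has measure zero.

Any remaining $\mathcal E^*$ has the following property, for every $B$:

> (∗) $\psi_B$ is $C^1$ near $\mathcal E^*$, and each partial derivative of $\psi_B$ that vanishes at $\mathcal E^*$ vanishes on a neighborhood of $\mathcal E^*$.

Let $\mathbf w^*$ be a DLM for $\mathcal E^*$. Choose a rational ball $B$ containing $\mathbf w^*$ in its interior, small enough that $\mathbf w^*$ minimizes $\mathcal L(\mathcal E^*,\cdot)$ over $B$. The function
$$H(\mathcal E,\mathbf w)=\mathcal L(\mathcal E,\mathbf w)-\psi_B(\mathcal E)$$
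is nonnegative and $C^1$ on an open neighborhood of $(\mathcal E^*,\mathbf w^*)$. Its gradient vanishes at each of its zeros in this neighborhood. At such a zero,
$$\nabla_{\mathbf w}\mathcal L(\mathcal E,\mathbf w)=0,\qquad\nabla_{\mathcal E}\mathcal L(\mathcal E,\mathbf w)=\nabla\psi_B(\mathcal E). \tag{A.1}$$

The point $(\mathcal E^*,\mathbf w^*)$ is a zero of $H$. So the free entries are exactly those in which the partial derivative of $\psi_B$ vanishes at $\mathcal E^*$. By (∗), on a small cube around $\mathcal E^*$, the function $\psi_B$ depends only on the entries that are not free.

Let $(\mathcal E',\mathbf w')$ result from a small silent move. Since $\mathcal E'$ differs from $\mathcal E^*$ only in free entries,
$$\psi_B(\mathcal E')=\psi_B(\mathcal E^*),\qquad\nabla\psi_B(\mathcal E')=\nabla\psi_B(\mathcal E^*).$$
The outputs are unchanged, so $\mathcal L$ is unchanged and $H(\mathcal E',\mathbf w')=0$. Applying (A.1) at both points gives (a), and also
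$$\nabla_{\mathcal E}\mathcal L(\mathcal E',\mathbf w')=\nabla_{\mathcal E}\mathcal L(\mathcal E^*,\mathbf w^*).$$
By (3.3), $\beta_i^{(n)}\sigma(u_i^{(n)})$ is unchanged at each hidden neuron. The sign of $u_i^{(n)}$ is unchanged and $s\neq0$, so $\beta_i^{(n)}u_i^{(n)}$ is unchanged too. At an output, both factors are unchanged because the move is silent. This proves (b). ∎

## B Single output — proof of Lemma 4

*Proof.* Fix a DLM with $S\ne\emptyset$. All slopes $a_i^{(n)}$ are nonzero, since $s$ and the entries of $\mathcal E$ are.

**Step 1: $\beta_i^{(n)}\ne0$ for every $n\in S$ and every non-input node $i$.**

Fix $n\in S$. At the output, $\beta_o^{(n)}=e^{(n)}\ne0$. If the claim fails, let $j$ be the last hidden neuron with $\beta_j^{(n)}=0$. Then $\epsilon_j^{(n)}$ is free. The output $f^{(n)}$ is locally affine in this entry, with slope $\beta_j^{(n)}\sigma(u_j^{(n)})/e^{(n)}=0$. Adding $t$ to this entry is therefore a silent move.

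Choose an edge $j\to i$. By the choice of $j$, we have $\beta_i^{(n)}\ne0$. The move does not change $a_i^{(n)}$. It does not change $\beta_i^{(n)}$, which depends only on $e^{(n)}$ and on the weights and slopes downstream of $i$. Other samples are unaffected. By (3.3), $\partial\mathcal L/\partial W_{ij}$ changes by
$$t\,a_i^{(n)}\beta_i^{(n)}\sigma\big(u_j^{(n)}\big)\ne0,$$
contradicting Lemma 3(a).

**Step 2: a small change of the weights that preserves $f^{(n)}$ for all $n\in S$ also preserves $\beta_i^{(n)}u_i^{(n)}$ for all $n\in S$ and all non-input $i$.**

Let $h$ be the last hidden neuron. Its only outgoing edge is $h\to o$, so $\beta_h^{(n)}=W_{oh}e^{(n)}$. By Step 1, $W_{oh}\ne0$.

For $n\notin S$, the entry $\epsilon_h^{(n)}$ is free, and $f^{(n)}$ is affine in it with slope $W_{oh}\sigma(u_h^{(n)})\ne0$. After the change of weights, small adjustments of these entries restore the outputs of all samples outside $S$. They do not affect the samples in $S$. The combined move is silent, and Lemma 3(b) gives the claim.

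**Step 3: a dependence among the rows gives a dependence at a single node.**

Suppose that $\boldsymbol\Delta^\top\mathbf G_C=0$ for some nonzero $\boldsymbol\Delta\in\mathbb R^C$. Extend $\boldsymbol\Delta$ by zero to the other edges.

Locally, $f^{(n)}$ is a linear combination of the products of the weights along paths. A path contains at most one edge of $C$, so $f^{(n)}$ is locally affine in the weights of $C$ jointly. For $n\in S$, its gradient in these weights is column $n$ of $\mathbf G_C$ divided by $e^{(n)}$. Hence the change $\mathbf w\mapsto\mathbf w+t\boldsymbol\Delta$ preserves the outputs on $S$.

Let $i$ be the first node with an incoming edge on which $\boldsymbol\Delta$ is nonzero. Put $\zeta_j=\Delta_{ij}$ for each edge $j\to i$, so that $\boldsymbol\zeta\ne0$. The change does not affect the values $v_j^{(n)}$ at nodes before $i$. No edge of $C$ is downstream of $i$, because an edge of $C$ enters $i$. So for $n\in S$ the change does not affect $\beta_i^{(n)}$ either. By Steps 1 and 2, $u_i^{(n)}$ is then unchanged. This means
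$$\sum_{j:\,j\to i}\zeta_jv_j^{(n)}=0\qquad\text{for all }n\in S. \tag{B.1}$$

**Step 4: equation (B.1) is impossible.**

Return to the DLM, and add $t\boldsymbol\zeta$ to the incoming weights of $i$ only. By (B.1), $u_j^{(n)}$ is unchanged for all non-input $j$ and all $n\in S$. Since $u_j^{(n)}\ne0$ at hidden neurons, Step 2 shows that all the $\beta_j^{(n)}$ with $n\in S$ are unchanged.

For a hidden neuron $j$ with $j\to i$, compare (3.2) before and after this change. We get $t\zeta_ja_i^{(n)}\beta_i^{(n)}=0$ for $n\in S$, so $\zeta_j=0$. Thus $\boldsymbol\zeta$ is supported on the set $Q$ of inputs with an edge into $i$. If no edge of $C$ leaves an input, this already contradicts $\boldsymbol\zeta\ne0$.

Otherwise $\mathbf X$ is in general position. By (B.1), the rows of the submatrix $\mathbf X_{Q,S}$ are dependent. Stationarity in the weights from $Q$ to $i$ gives
$$\sum_{n\in S}a_i^{(n)}\beta_i^{(n)}x_j^{(n)}=0\qquad\text{for all }j\in Q .$$
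The coefficients are nonzero by Step 1, so the columns of $\mathbf X_{Q,S}$ are dependent as well. Then $\mathbf X_{Q,S}$ does not have full rank, a contradiction. ∎

## C Tightness — proof of Theorem 6

Dilworth's theorem [15] states that a finite partially ordered set whose largest antichain has size $\alpha$ is a union of $\alpha$ chains. Order the edges by precedence along paths. Every chain lies in a path, so there are paths $\pi_1,\dots,\pi_\alpha$ covering all the edges.

Fix an antichain $C$ of size $\alpha$. Each of these paths contains at most one edge of $C$, and together they cover $C$. So each contains exactly one, and these edges are distinct.

For a path $\pi$, let $\boldsymbol\chi_\pi\in\{0,1\}^\omega$ be the indicator vector of its edges.

**Lemma 11.** *If $\pi\notin\{\pi_1,\dots,\pi_\alpha\}$, then $\boldsymbol\chi_\pi$ is not in the span of $\boldsymbol\chi_{\pi_1},\dots,\boldsymbol\chi_{\pi_\alpha}$.*

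*Proof.* Suppose $\boldsymbol\chi_\pi=\sum_n\lambda_n\boldsymbol\chi_{\pi_n}$. Reading the coordinates in $C$ shows that each $\lambda_n$ is $0$ or $1$, and that at most one equals $1$. Then $\boldsymbol\chi_\pi$ is zero or equals some $\boldsymbol\chi_{\pi_n}$, a contradiction. ∎

*Proof of Theorem 6.* Put $\pi_n=\pi_1$ for $\alpha<n<N$, and abbreviate $\boldsymbol\chi_n=\boldsymbol\chi_{\pi_n}$. We parametrize positive weights by their logarithms $\mathbf z\in\mathbb R^\omega$. The product of the weights along $\pi$ is $T_\pi(\mathbf z)=\exp\langle\boldsymbol\chi_\pi,\mathbf z\rangle$.

**Step 1: two activation regions.**

For inputs $j$ and hidden neurons $i$, define
$$c_j^{(n)}=-x_j^{(n)},\quad c_i^{(n)}=s\epsilon_i^{(n)}\quad(n<N),\qquad\quad c_j^{(N)}=x_j^{(N)},\quad c_i^{(N)}=\epsilon_i^{(N)}.$$
Let $\Omega$ be the open set of $(\mathbf X,\mathcal E)$ on which all these numbers are positive. Let $K_{n\pi}$ be the product of $c^{(n)}$ over the nodes of $\pi$ other than $o$. The targets will be $y^{(n)}=-b_n$ for $n<N$ and $y^{(N)}=b_N$, with the $b_n$ chosen in Step 3.

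For $(\mathbf X,\mathcal E)\in\Omega$ and positive weights, every $u_i^{(n)}$ is negative if $n<N$ and positive if $n=N$. The loss is therefore
$$R_K(\mathbf z)=\frac12\sum_{n=1}^N\Big(\sum_\pi K_{n\pi}T_\pi(\mathbf z)-b_n\Big)^2,$$
and every local minimum of $R_K$ gives a DLM.

Fix a hidden neuron $h$. To *flip* a positive weight vector, multiply the incoming weights of $h$ by $-s$ and its outgoing weights by $-1$. For $n<N$, flipping replaces $v_h^{(n)}$ by $-v_h^{(n)}$, so the contribution of $h$ to later nodes is unchanged. It replaces $v_h^{(N)}$ by $-s^2v_h^{(N)}$, so for sample $N$ that contribution is multiplied by $s^2$ and stays positive. No other neuron changes sign.

The loss at the flipped weights is thus $\tilde R_K(\mathbf z)$, obtained from $R_K(\mathbf z)$ by replacing $K_{N\pi}$ with $\rho_\pi K_{N\pi}$. Here $\rho_\pi=s^2$ if $\pi$ visits $h$, and $\rho_\pi=1$ otherwise.

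**Step 2: a limiting instance.**

Define $K^0_{N\pi}=1$ for all $\pi$, and $K^0_{n\pi}=\mathbf 1\{\pi=\pi_n\}$ for $n<N$. We claim that $K^0$ is a limit of matrices $K$ arising from $\Omega$.

Take $c^{(N)}=1$ at all nodes. For $n<N$, let $q$ be the number of hidden neurons on $\pi_n$, and let $\Lambda>1$. Set $c^{(n)}$ to $\Lambda$ at these neurons and to $\Lambda^{-1}$ at the other hidden neurons. Set it to $\Lambda^{-q}$ at the input of $\pi_n$ and to $\Lambda^{-q-1}$ at the other inputs. Then $K_{n\pi_n}=1$. Any other path has a different set of nodes, so $K_{n\pi}\le\Lambda^{-1}$. Letting $\Lambda\to\infty$ proves the claim.

**Step 3: a critical point of $R_{K^0}$.**

Let $m(j\to i)\ge1$ be the number of indices $n<N$ for which $\pi_n$ uses the edge $j\to i$. Let $m(i)$ be the number for which $\pi_n$ visits $i$. Define $\mathbf z^*$ by the weights
$$W_{ij}^*=\frac{m(j\to i)}{m(i)}\quad(i\text{ hidden}),\qquad W_{oj}^*=m(j\to o).$$
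Write $T_\pi^*=T_\pi(\mathbf z^*)$ and $T_n^*=T^*_{\pi_n}$.

Consider the random walk that starts at $o$ and steps backward from $i$ to $j$ with probability $m(j\to i)/m(i)$. It traces $\pi$ with probability $T_\pi^*/(N-1)$. At a hidden neuron, the incoming counts and the outgoing counts both sum to $m(i)$. By induction in reverse topological order, the walk therefore uses the edge $j\to i$ with probability $m(j\to i)/(N-1)$. Hence
$$\sum_\pi T_\pi^*=N-1,\qquad \mathbf g:=\sum_\pi T_\pi^*\boldsymbol\chi_\pi=\sum_{n<N}\boldsymbol\chi_n. \tag{C.1}$$

For a parameter $\eta>0$, set
$$b_n=T_n^*+\eta/T_n^*\quad(n<N),\qquad b_N=N-1-\eta .$$
The residuals in $R_{K^0}(\mathbf z^*)$ are $-\eta/T_n^*$ for $n<N$ and $\eta$ for $n=N$. So $R_{K^0}(\mathbf z^*)>0$, and by (C.1),
$$\nabla R_{K^0}(\mathbf z^*)=-\eta\sum_{n<N}\boldsymbol\chi_n+\eta\,\mathbf g=0 .$$
The Hessian is
$$\nabla^2R_{K^0}(\mathbf z^*)=\sum_{n<N}\big((T_n^*)^2-\eta\big)\boldsymbol\chi_n\boldsymbol\chi_n^\top+\mathbf g\mathbf g^\top+\eta\sum_\pi T_\pi^*\boldsymbol\chi_\pi\boldsymbol\chi_\pi^\top. \tag{C.2}$$

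**Step 4: choice of $\eta$.**

Let $V$ be the span of all the $\boldsymbol\chi_\pi$. We find $\eta>0$ such that

* (i) $\mathbf z^*$ is a strict local minimum of $R_{K^0}$ on $\mathbf z^*+V$;
* (ii) $\tilde R_{K^0}(\tilde{\mathbf z})=0$ for some $\tilde{\mathbf z}$.

Obtain $\mathbf z_\eta$ from $\mathbf z^*$ by multiplying, for each $n\le\alpha$, the weight of the edge of $C$ on $\pi_n$ by $b_n/T_n^*$. Then $T_{\pi_n}(\mathbf z_\eta)=b_n$ for all $n<N$. The last residual in $\tilde R_{K^0}(\mathbf z_\eta)$ is
$$D(\eta)=\sum_\pi\rho_\pi T_\pi(\mathbf z_\eta)-(N-1-\eta).$$
This is continuous for $\eta\ge0$. Since $s^2<1$ and some path visits $h$, (C.1) gives $D(0)<0$.

*Case 1: there is a path $\pi'\notin\{\pi_1,\dots,\pi_\alpha\}$.* Take $\eta>0$ so small that $\eta\le\min_n(T_n^*)^2$ and $D(\eta)<0$. Then (C.2) is positive definite on $V$, which gives (i).

By Lemma 11 there is a vector $\boldsymbol\xi$ orthogonal to all the $\boldsymbol\chi_n$ with $\langle\boldsymbol\chi_{\pi'},\boldsymbol\xi\rangle>0$. Along the ray $\mathbf z_\eta+t\boldsymbol\xi$, $t\ge0$, the first $N-1$ residuals in $\tilde R_{K^0}$ stay zero. The last one starts negative and tends to $+\infty$, so it vanishes somewhere. This gives (ii).

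*Case 2: $\pi_1,\dots,\pi_\alpha$ are the only paths.* Since $D(N-1)>0$, we can choose $\eta>0$ with $D(\eta)=0$, which gives (ii).

The vectors $\boldsymbol\chi_1,\dots,\boldsymbol\chi_\alpha$ are independent, as their coordinates in $C$ show. So $(T_{\pi_1},\dots,T_{\pi_\alpha})$ is a smooth coordinate system on $\mathbf z^*+V$. In these coordinates $R_{K^0}$ is a strictly convex quadratic, and $\mathbf z^*$ is a critical point. This gives (i).

**Step 5: perturbation.**

Let $R^*=R_{K^0}(\mathbf z^*)>0$. By (i), there is a closed ball around $\mathbf z^*$ in $\mathbf z^*+V$ on which $\mathbf z^*$ is the unique minimizer of $R_{K^0}$. As $K\to K^0$, $R_K$ converges to $R_{K^0}$ uniformly on this ball. For all $K$ near $K^0$, the minimum of $R_K$ over the ball is therefore attained in its relative interior and exceeds $R^*/2$.

The function $R_K$ is invariant under translations orthogonal to $V$. So this minimizer is a local minimum on $\mathbb R^\omega$, and it gives a DLM $\mathbf w$.

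By (ii), we also have $\tilde R_K(\tilde{\mathbf z})<\tau R^*/2$ for all $K$ near $K^0$. Let $\tilde{\mathbf w}$ be the flip of the weights given by $\tilde{\mathbf z}$. Then $\mathrm{MSE}(\tilde{\mathbf w})<\tau\,\mathrm{MSE}(\mathbf w)$.

Both conclusions hold on an open neighborhood of $K^0$. Its preimage under the continuous map $(\mathbf X,\mathcal E)\mapsto K$ is open in $\Omega$, and is nonempty by Step 2. ∎

## D Multiple outputs — proof of Theorem 9

*Proof.* Take $\mathcal E$ as in Lemma 3, and a DLM with $S\ne\emptyset$. For $1\le m\le L-1$, let
$$\mathbf J_m^{(n)}=\mathbf W_L\,\mathrm{diag}\big(\mathbf a_{L-1}^{(n)}\big)\mathbf W_{L-1}\cdots\mathrm{diag}\big(\mathbf a_{m+1}^{(n)}\big)\mathbf W_{m+1}\in\mathbb R^{k\times d_m},$$
so that $\mathbf J_{L-1}^{(n)}=\mathbf W_L$. Put $\boldsymbol\gamma_m^{(n)}=\mathrm{diag}(\mathbf a_m^{(n)})\boldsymbol\beta_m^{(n)}$ and $\boldsymbol\gamma_L^{(n)}=\mathbf e^{(n)}$. Then
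$$\mathbf f^{(n)}=\mathbf J_m^{(n)}\mathbf v_m^{(n)},\qquad\boldsymbol\beta_m^{(n)}=\mathbf J_m^{(n)\top}\mathbf e^{(n)}=\mathbf W_{m+1}^\top\boldsymbol\gamma_{m+1}^{(n)},$$
and $\nabla_{\mathbf W_m}\mathcal L=\sum_n\boldsymbol\gamma_m^{(n)}\mathbf v_{m-1}^{(n)\top}$ for $1\le m\le L$.

**Step 1: for $n\in S$ and $l\le m\le L-1$, the columns of $\mathbf J_m^{(n)}$ indexed by $Z=\{i:\beta_{i,m}^{(n)}=0\}$ are independent, $|Z|<k$, and $\boldsymbol\gamma_m^{(n)}\neq0$.**

We use downward induction on $m$. We may assume $\boldsymbol\gamma_{m+1}^{(n)}\ne0$, which for $m=L-1$ holds because $n\in S$.

Suppose that $\mathbf J_m^{(n)}\boldsymbol\xi=0$ for some $\boldsymbol\xi\ne0$ supported on $Z$. The entries $\epsilon_{i,m}^{(n)}$ with $i\in Z$ are free, and $\sigma(u_{i,m}^{(n)})\ne0$. By changing them we can add $t\boldsymbol\xi$ to $\mathbf v_m^{(n)}$. This move is silent and leaves $\boldsymbol\gamma_{m+1}$ unchanged for every sample. It changes $\nabla_{\mathbf W_{m+1}}\mathcal L$ by $t\boldsymbol\gamma_{m+1}^{(n)}\boldsymbol\xi^\top\ne0$, contradicting Lemma 3(a).

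The columns indexed by $Z$ are therefore independent. They are orthogonal to $\mathbf e^{(n)}\ne0$, so $|Z|<k\le d_m$. Hence $\boldsymbol\beta_m^{(n)}\neq0$ and $\boldsymbol\gamma_m^{(n)}\ne0$, which completes the induction.

For each neuron $i$ of layer $l$, let $S_i=\{n:\beta_{i,l}^{(n)}\ne0\}\subseteq S$. Let $I=\{i:S_i=\emptyset\}$ and $r=|I|$. By Step 1, $r<k$. Also, for each $n\in S$, the columns of $\mathbf J_l^{(n)}$ indexed by $I$ span an $r$-dimensional space $U_n$ orthogonal to $\mathbf e^{(n)}$.

**Step 2: for $i\notin I$, the vectors $\mathbf v_{l-1}^{(n)}$ with $n\in S_i$ span $\mathbb R^{d_{l-1}}$.**

If $l=1$, stationarity in row $i$ of $\mathbf W_1$ gives $\sum_{n\in S_i}\gamma_{i,1}^{(n)}\mathbf x^{(n)}=0$, with nonzero coefficients. These inputs are dependent, so by general position they span $\mathbb R^{d_0}$.

Let $l\ge2$, and suppose $\boldsymbol\zeta\ne0$ is orthogonal to $\mathbf v_{l-1}^{(n)}$ for all $n\in S_i$. Add $t\boldsymbol\zeta^\top$ to row $i$ of $\mathbf W_l$. For $n\in S_i$, this does not change $\mathbf v_l^{(n)}$. For $n\notin S_i$, the entry $\epsilon_{i,l}^{(n)}$ is free, and we adjust it to keep $v_{i,l}^{(n)}$ unchanged. The resulting move is silent.

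For $n\in S_i$, the move leaves $\boldsymbol\gamma_l^{(n)}$ and $\mathbf u_{l-1}^{(n)}$ unchanged. It changes $\boldsymbol\beta_{l-1}^{(n)}$ by $t\gamma_{i,l}^{(n)}\boldsymbol\zeta\ne0$. All entries of $\mathbf u_{l-1}^{(n)}$ are nonzero, so this contradicts Lemma 3(b).

**Step 3: counting dimensions.**

Let $\mathcal D$ be the space of $d_l\times d_{l-1}$ matrices whose rows in $I$ are zero. Define the linear map
$$\Phi:\mathcal D\to\bigoplus_{n\in S}\mathbb R^k/U_n,\qquad\Phi(\boldsymbol\Delta)_n=\mathbf J_l^{(n)}\mathrm{diag}\big(\mathbf a_l^{(n)}\big)\boldsymbol\Delta\mathbf v_{l-1}^{(n)}+U_n .$$

We first show that $\Phi$ is injective. Suppose $\Phi(\boldsymbol\Delta)=0$, and add $t\boldsymbol\Delta$ to $\mathbf W_l$. For $n\in S$, the output changes by a vector in $U_n$, which we cancel using the free entries $\epsilon_{i,l}^{(n)}$ with $i\in I$. For $n\notin S$, all noise entries are free, and we adjust those of layer $l$ to keep $\mathbf v_l^{(n)}$ unchanged.

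This move is silent, and it does not change $\boldsymbol\beta_l^{(n)}=\mathbf J_l^{(n)\top}\mathbf e^{(n)}$. By Lemma 3(b), $u_{i,l}^{(n)}$ is unchanged whenever $n\in S_i$. So row $i$ of $\boldsymbol\Delta$ is orthogonal to $\mathbf v_{l-1}^{(n)}$ for all $n\in S_i$. By Step 2, $\boldsymbol\Delta=0$.

Next, $\Phi$ is not surjective. Since $U_n\perp\mathbf e^{(n)}$, the formula $(\mathbf q_n)_{n\in S}\mapsto\sum_{n\in S}\mathbf e^{(n)\top}\mathbf q_n$ defines a nonzero linear functional on the target space. Its value at $\Phi(\boldsymbol\Delta)$ is $\langle\nabla_{\mathbf W_l}\mathcal L,\boldsymbol\Delta\rangle=0$.

Comparing dimensions gives $(d_l-r)d_{l-1}<(k-r)|S|$, which is (5.1). Since $r<k\le d_l$,
$$|S|>\frac{d_l-r}{k-r}\,d_{l-1}\ge\frac{d_l\,d_{l-1}}{k}.$$
If $kN\le d_{l-1}d_l$, this contradicts $|S|\le N$. In that case every DLM has $S=\emptyset$. ∎
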